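\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\M}{{\cal M}}
\newcommand{\MI}{{\cal I}}
\newcommand{\RsSD}{{\rm RsSD}}
\newcommand{\FRID}{{\rm FRID}}
\newcommand{\PLD}{{\rm PLD}}
\newcommand{\BTD}{{\rm BTDb}}

\begin{document}
\title{Fewer Tests than the Standard Random Designs\\ in Non-Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bshouty, Haddad and Haddad-Zaknoon determined how many tests four standard random designs need to rule out every non-defective item among $n$, when at most $d$ are defective. Their two designs with independent tests need $ed\ln n$ tests. The design with random constant-weight columns needs about $d\ln n/\ln^22$, the best bound known.

We improve both bounds. For every $d\ge2$ we construct a design whose coefficient of $\ln n$ is strictly smaller than that of the constant-weight design. Hence the random coding bound for almost disjunctive codes is not their capacity for any $d\ge 2$. We also show that independent tests can do with $2.633\,d\ln n$ tests, and that independent blocks of $b$ tests reach the constant $1/\ln^22+O(1/b)$, however large $d$ is.
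\end{abstract}

\section{Introduction}
In \emph{group testing}, an unknown set $I\subseteq[n]$ of at most $d$ \emph{defective} items has to be found by testing subsets of $[n]$. A test is \emph{positive} if it meets $I$ and \emph{negative} if it does not. The problem goes back to Dorfman~\cite{D43}; see~\cite{AJS} for its history and applications.

A non-adaptive algorithm is given by an $m\times n$ binary matrix $M$ whose rows are the tests. A row is \emph{good} if it is zero in all the columns of $I$. A non-defective item \emph{survives} if no good row contains it, and $M$ is $(n,I)$-\emph{disjunct} if there are no survivors. In that case, discarding the items of the negative tests leaves exactly $I$. This decoder is known as COMP.

A \emph{model} $\M$ is a rule for drawing $M$ at random. Fix $0<\delta<1$. Let $m^D_\M(n,d)$ be the least number of rows with which, for each $I$ of size at most $d$, the model gives an $(n,I)$-disjunct matrix with probability at least $1-\delta$. Following~\cite{BHH}, put
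$$c^D_\M(d)=\limsup_{n\to\infty}\frac{m^D_\M(n,d)}{\ln n}\mbox{\ \ \ and\ \ \ } c^D_\M=\limsup_{d\to\infty}\frac{c^D_\M(d)}{d}.$$
Bshouty, Haddad and Haddad-Zaknoon~\cite{BHH} computed these constants for four models.
\begin{enumerate}
\item RID: the entries are independent and identically distributed.
\item RrSD: the rows are independent uniform vectors of weight $r$.
\item RsSD: the columns are independent uniform vectors of weight $s$.
\item UTDq: the rows come in independent blocks of $q$, and each block is a uniformly random partition of the items into $q$ tests.
\end{enumerate}
They point out that the first two models can be run by laboratories that do not communicate, while the last two, which need fewer tests, cannot.

Each lower bound in~\cite{BHH} concerns one model. This leaves two questions. Must laboratories that do not communicate use as many tests as RID? And is RsSD optimal when there is no restriction at all? We answer both in the negative.

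\subsection{Old and New Results}
Entropy and mutual information are measured in nats, and $h$ is the binary entropy function. Unless stated otherwise, $d$ and $\delta$ are fixed and $n\to\infty$.

By~\cite{BHH}, RID and RrSD have $c^D_\M(d)=ed$, while RsSD and UTDq have $c^D_\M=1/\ln^22\approx2.081$. For each $d$,
\begin{equation}\label{old}
c^D_\RsSD(d)=\frac1{\max_\alpha C_d(\alpha)},\ \ \ C_d(\alpha)=h(\alpha)-\beta h\left(\frac\alpha\beta\right),\ \ \ \beta=1-(1-\alpha)^d.
\end{equation}
The same expression appears in earlier work of D'yachkov, Vorobyev, Polyanskii and Shchukin~\cite{DVPS}. They study \emph{almost disjunctive codes}, which are matrices that are $(n,I)$-disjunct for all but an arbitrarily small fraction of the $d$-sets $I$. The \emph{capacity} is the largest achievable rate $(\log_2n)/m$, and they prove that it is at least $\max_\alpha C_d(\alpha)/\ln2$. We know of no better bound in the literature. For growing $d$, the constant $1/\ln^22$ is attained by near-constant column weights~\cite{JAS} and by the Kautz--Singleton construction~\cite{TS}. The counting bound gives $c^D_\M(d)\ge d/\ln 2$ for every model.

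\medskip\noindent{\bf Independent tests.}
In RID and RrSD all laboratories use the same distribution. They still need no communication if each has its own fixed, public distribution. The guarantee must then hold for every $I$, including sets chosen with knowledge of these distributions.

One way to use this freedom is to take a deterministic matrix that leaves few survivors for every $I$, and to remove them with $o(\ln n)$ RID tests. The best known rate of such matrices is $\log_2(1+(d-1)^{d-1}/d^d)$~\cite[Theorem~1]{DVPS}, which gives the constant $e$ again as $d\to\infty$. We show that a mixture does better than both extremes. In the \emph{fixed plus random incidence design} (FRID), each test is the union of a fixed set and an RID test. In Section~\ref{sF} we determine its constant and obtain
$$c^D_\FRID<2.633<e.$$

\medskip\noindent{\bf Unrestricted designs.}
In Section~\ref{sP} we define the \emph{paired list design} (PLD) and prove that
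$$c^D_\PLD(d)<c^D_\RsSD(d)\mbox{\ \ \ for every }d\ge2.$$
It follows that the bound of~\cite{DVPS} is strictly below the capacity for every $d\ge2$.

The lists in this design are a form of superposition coding. That multi-user coding can help a decoder with a fixed, suboptimal rule was found by Lapidoth~\cite{L96} and developed in~\cite{SB15,SMG16}. In~\cite{SSMG}, superposition coding on pairs of channel uses refuted a claimed capacity formula. Those papers treat a given memoryless channel. Here the noise is made by the other defective columns, and independent noise would leave nothing to gain, so the design also has to create suitable correlations. Our slots resemble the protocol sequences of Massey and Mathys~\cite{MM85}.

\medskip\noindent{\bf Small blocks.}
UTDq reaches $1/\ln^22$ with blocks of about $d/\ln2$ dependent tests. In Section~\ref{sB} we show that the block size need not grow with $d$ in order to come close. In the \emph{block transversal design} (BTDb), each laboratory makes at most $b$ tests with its own coins, and
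$$c^D_\BTD\le\frac{b}{\ln^22}\ln\frac b{b-1}.$$
Table~\ref{T1} lists some values.

\begin{table}\centering
\begin{tabular}{|l||c|c|c|c|c|c|}\hline
Tests per laboratory & 1 & 3 & 4 & 5 & 10 & $\to\infty$\\ \hline\hline
Constant & \ 2.633\ & \ 2.532\ & \ 2.396\ & \ 2.323\ & \ 2.193\ & \ $1/\ln^22$\ \\ \hline
\end{tabular}
\medskip
\caption{Upper bounds on $c^D_\M$ without communication or shared randomness. With a bounded number of tests per laboratory, the four standard models give $e\approx2.718$.}\label{T1}
\end{table}

The gain over RsSD is small. We prove only that it is positive and $\Omega(1/d)$, which does not move the limit $1/\ln^22$. We do not know whether that limit is optimal, or whether FRID is optimal among designs with independent tests.

\section{The FRID Model}\label{sF}
The model has two constant parameters, $0<\lambda\le1/2$ and $x>0$. Put $w=\lfloor\lambda m/d\rfloor$ and $p=e^{-x/d}$. The \emph{fixed part} consists of $w$-subsets $A_1,\ldots,A_n$ of $[m]$. If $t\in A_j$, then $M_{t,j}=1$. All other entries are independent, and each is $0$ with probability $p$.

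The sets $A_j$ are drawn once, uniformly and independently, and are then frozen. We require that, for all but an $o(1)$ fraction of the fixed parts, \emph{every} $I$ has success probability at least $1-\delta$ over the remaining entries. Define
$$\pi=(1-\lambda)e^{-x},\qquad f(\lambda,x)=x\pi+\lambda\ln\frac1{1-\pi},\qquad \gamma=\sup_{\lambda,x}f(\lambda,x).$$
For $\lambda=0.23$ and $x=0.6$ we get $\pi=0.42258\ldots$ and $f>0.37986$. Thus $1/\gamma<2.633$.

\begin{theorem}\label{thF} For $d\ge2$,
$$\frac d{\gamma+1/d}\le c^D_\FRID(d)\le\frac d\gamma,\mbox{\ \ \ and hence\ \ \ }c^D_\FRID=\frac1\gamma<2.633.$$
\end{theorem}

The upper bound is Lemma~\ref{UF} and the lower bound is Lemma~\ref{LF}.

\begin{lemma}\label{UF}
Let $\xi>0$ and $m=\lceil(1+\xi)d\ln n/f(\lambda,x)\rceil$. Suppose that the fixed part satisfies the conclusion of Lemma~\ref{samp} with $N=m$ and $b=1$. Then, for every $I$ of size at most $d$, $M$ is $(n,I)$-disjunct with probability $1-o(1)$.
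\end{lemma}
\begin{proof}
Let $G$ be the set of good rows. At least $(1-\lambda)m$ rows lie outside $\bigcup_{i\in I}A_i$. Each of them is good independently, with probability at least $p^d=e^{-x}$. By Chebyshev's inequality, $|G|\ge\pi m-m^{2/3}$ with probability $1-o(1)$.

Condition on columns of $I$ for which this holds. An item $j\notin I$ survives with probability $p^{|G|}$ if $A_j\cap G=\emptyset$, and otherwise it does not survive. Apply Lemma~\ref{samp} to the indicator vector of $[m]\setminus G$. The expected number of survivors is at most
$$\left(2n\left(1-\frac{|G|}m\right)^w+2m\right)p^{|G|}\le 2ne^{-(f-o(1))m/d}+2me^{-(x\pi-o(1))m/d}.$$
Both terms tend to $0$, uniformly in $I$.\qed
\end{proof}

\begin{lemma}\label{LF}
Let $0<\xi<1$, $m\to\infty$ and $m\le(1-\xi)d\ln n/(\gamma+1/d)$. For all but an $o(1)$ fraction of the fixed parts, there is a $d$-set $I$ for which $M$ is $(n,I)$-disjunct with probability $o(1)$.
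\end{lemma}
\begin{proof}
A uniform $w$-set avoids a given set of $k\le m-w$ rows with probability at least $(1-(k+w)/m)^w$. For $k\le(d-1)w$, this is at least
$$2^{-w}\ge n^{-\ln2/(2\gamma)}\ge n^{-0.92}.$$
Split the items into $d+1$ nearly equal groups. With probability $1-o(1)$ we can pick, one after another, an item from each of the first $d$ groups so that their sets $A_i$ are disjoint. Let $I$ consist of these items. Then $|G|=(\pi+o(1))m$ with probability $1-o(1)$.

The columns of the last group, including their fixed parts, are independent of $G$ and of each other. Since $w/m\le\lambda/d\le(1-\pi)/d$, each of them survives with probability at least
$$\left((1-\pi)\left(1-\frac1d\right)-o(1)\right)^wp^{|G|}\ge e^{-(f+1/d+o(1))m/d}\ge n^{-1+\xi-o(1)}.$$
Here we used $\lambda\ln\frac d{d-1}\le\frac1d$. So there is a survivor with probability $1-o(1)$. The set $I$ depends only on the fixed part, and Markov's inequality gives the claim.\qed
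\end{proof}

\section{The PLD Model}\label{sP}
This section proves that RsSD is not optimal for any $d\ge2$.

\begin{theorem}\label{thP}
For every $d\ge2$ there is $\kappa_d>0$, independent of $\delta$, such that
$$c^D_\PLD(d)\le c^D_\RsSD(d)-\kappa_d.$$
One can take $\kappa_d=\Omega(1/d)$. In particular, the capacity of almost disjunctive codes is strictly greater than $\max_\alpha C_d(\alpha)/\ln 2$.
\end{theorem}

The last statement follows from the first by averaging: some matrix of the model is $(n,I)$-disjunct for a $1-\delta$ fraction of the $d$-sets.

The idea is to arrange the tests in pairs. Suppose that one defective column has positively correlated entries in each pair. The answers then say a little less about this column and a little more about each of the other $d-1$, and the total change is positive. COMP does not collect this gain by itself, because the surviving columns shift their ones toward pairs with two positive answers. To stop them, we draw part of each column from a list that is too short to contain such shifted candidates.

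After defining the model, we solve the underlying optimization problem in Lemma~\ref{tab}. Lemmas~\ref{slot} and~\ref{UP} turn this into a bound on the number of tests, and Lemma~\ref{par} chooses the parameters.

\medskip\noindent{\bf Notation.}
Fix a maximizer $\alpha\in(0,1)$ in (\ref{old}). In this section
$$C=C_d(\alpha),\qquad\pi=(1-\alpha)^d,\qquad\pi'=(1-\alpha)^{d-1},\qquad\omega=\frac{\pi'}{1-\pi'}.$$
The number $C$ is the mutual information between one of $d$ independent Bernoulli$(\alpha)$ bits and their OR. Hence
\begin{equation}\label{C}
C=h(\pi)-(1-\alpha)h(\pi').
\end{equation}

For $0<z<1$ and $0\le\eta\le(1-z)/z$, let $B(z,\eta)$ be the law of two bits that are each $0$ with probability $z$ and both $0$ with probability $z^2(1+\eta)$. Let $\Delta(z,\eta)$ be the mutual information between the two bits, so that their joint entropy is $2h(z)-\Delta(z,\eta)$. The bitwise OR of independent samples from $B(z_1,\eta)$ and $B(z_2,\eta')$ has law $B(z_1z_2,(1+\eta)(1+\eta')-1)$.

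The parameters of the model are reals $0<\epsilon\le\alpha$ and $g>0$, and integers $L\ge2$ and $K\ge2d^2/\delta$. None of them depends on $n$. Put
$$\eta_j=(1+\epsilon)^j-1,\qquad\Gamma(\eta)=(1-\alpha)^2\Delta(\pi',\eta)-\Delta(\pi,\eta),$$
$$\tau^*=2\alpha\pi,\qquad r=2C+g-\tau^*\ln2.$$
We call $j\in[d-1]$ \emph{admissible} if
\begin{equation}\label{adm}
\eta_j\,\omega(\omega+2)\le1\mbox{\ \ \ and\ \ \ }\Gamma(\eta_j)\ge g.
\end{equation}

\medskip\noindent{\bf The design.}
Let $P$ and $P'$ be the laws of the number of ones in $B(1-\alpha,0)$ and $B(1-\alpha,\epsilon)$, respectively. The \emph{type} of a sequence is its empirical distribution. A \emph{plain pattern} is a uniformly random sequence in $\{0,1,2\}^N$ of type $P$, and a \emph{correlated pattern} is one of type $P'$. Both types are rounded to multiples of $1/N$. To \emph{expand} a pattern into $2N$ bits, replace $0$ by $00$, $2$ by $11$, and each $1$ by $01$ or $10$ according to a fresh fair coin.

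The matrix has $m=2NL^K+K$ rows. For each $\sigma\in[L]^K$ there is a \emph{slot} of $N$ pairs of rows, and there are $K$ further \emph{class rows}. A class $k\in[K]$ is \emph{marked} in slot $\sigma$ if $\sigma_k=1$. All the following choices are independent.
\begin{enumerate}
\item For each class and each slot in which it is not marked, draw a list of $\ell=\lceil e^{rN}\rceil$ plain patterns.
\item Give each item a uniform class. Class row $k$ tests the items of class $k$.
\item In each slot where its class is marked, an item draws a fresh correlated pattern. In each other slot, it picks a uniform entry from the list of its class. Its entries in the slot are an expansion of this pattern.
\end{enumerate}

A $j$-\emph{table} is a distribution $T=(T_{uv})$ on $\{(u,v):0\le u\le v\le2\}$ whose first marginal is $P$ or $P'$ and whose second marginal is the law of the number of ones in $B(\pi,\eta_j)$. It is \emph{plain} if its first marginal is $P$. Let $\MI(T)$ be the mutual information between its two coordinates, and put
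$$\Psi(T)=\MI(T)+T_{11}\ln2.$$

\begin{lemma}\label{tab}
We have $r>0$, and the following hold.
\begin{enumerate}
\item[(a)] For $0\le j\le d$, every $j$-table satisfies $\Psi(T)\ge2C-\Delta(\pi,\eta_j)$.
\item[(b)] If $j$ is admissible, every plain $j$-table with $\MI(T)\le r$ satisfies $\Psi(T)\ge2C+g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $(U,V)$ from $T$. Let $Y\in\{0,1\}^2$ be uniform of weight $V$, and let $X\le Y$ be uniform of weight $U$. Then
$$H(X)=H(U)+(T_{11}+T_{12})\ln2,\qquad H(X|Y)=H(U|V)+T_{12}\ln2.$$
Therefore
\begin{equation}\label{lift}
\Psi(T)=H(X)-H(X|Y)=H(Y)-H(Y|X).
\end{equation}

(a) The vector $Y$ has law $B(\pi,\eta_j)$. Also $X_i\le Y_i$ and $\Pr[X_i=1]=\alpha$, so $\Pr[Y_i=0|X_i=0]=\pi'$. Hence
$$H(Y|X)\le H(Y_1|X_1)+H(Y_2|X_2)=2(1-\alpha)h(\pi').$$
Now (a) follows from (\ref{C}) and (\ref{lift}).

(b) For $0\le j\le d-1$, take independent $X\sim B(1-\alpha,0)$ and $W\sim B(\pi',\eta_j)$, and let $Y=X\vee W$. The weights of $X$ and $Y$ form a plain $j$-table $T^*$, with
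\begin{align*}
T^*_{11}&=2\alpha(1-\alpha)\pi'=\tau^*,& T^*_{01}&=2(1-\alpha)^2\pi'(1-\pi')(1-\omega\eta_j),\\
T^*_{12}&=2\alpha(1-\alpha)(1-\pi'),& T^*_{02}&=(1-\alpha)^2(1-\pi')^2(1+\omega^2\eta_j).
\end{align*}
The law of $(X,Y)$ is invariant under exchanging the two positions, so it is the law obtained from $T^*$ at the start of the proof. Here
$$H(Y|X)=(1-\alpha)^2\big(2h(\pi')-\Delta(\pi',\eta_j)\big)+2\alpha(1-\alpha)h(\pi').$$
By (\ref{C}) and (\ref{lift}),
\begin{equation}\label{true}
\Psi(T^*)=2C+\Gamma(\eta_j),\qquad\MI(T^*)=r+\Gamma(\eta_j)-g.
\end{equation}
Taking $j=0$ shows that $r\ge g>0$.

Now let $j$ be admissible. The marginals of a plain $j$-table determine $T_{00}$ and $T_{22}$. Raising $T_{11}$ by some amount raises $T_{02}$, and lowers $T_{01}$ and $T_{12}$, by the same amount. So the table is determined by $\tau=T_{11}$, and $J(\tau):=\MI(T)$ is strictly convex. By (\ref{adm}) the four entries displayed above are positive, and
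$$J'(\tau^*)=\ln\frac{T^*_{11}T^*_{02}}{T^*_{01}T^*_{12}}=\ln\frac{1+\omega^2\eta_j}{2(1-\omega\eta_j)}\in[-\ln2,\,0].$$
Since $J'(\tau^*)\le0$, every $\tau<\tau^*$ has $J(\tau)>J(\tau^*)\ge r$, by (\ref{adm}) and (\ref{true}). Thus $\MI(T)\le r$ forces $\tau\ge\tau^*$. Since $J'(\tau^*)\ge-\ln2$, the function $J(\tau)+\tau\ln2$ is increasing for $\tau\ge\tau^*$. Therefore $\Psi(T)\ge\Psi(T^*)\ge2C+g$.\qed
\end{proof}

For $s\in\{0,1\}$ and $0\le i\le d-1$, define
$$\Lambda(s,i)=\begin{cases}2C-\Delta(\pi,\eta_{i+1})&\mbox{if }s=1,\\ 2C&\mbox{if }s=0\mbox{ and }i=0,\\ 2C+g&\mbox{if }s=0\mbox{ and $i$ is admissible},\\ 0&\mbox{otherwise.}\end{cases}$$

\begin{lemma}\label{slot}
Let $|I|=d$, and condition on the defective items having given distinct classes, one of which is $k$. Fix a slot. Let $s$ indicate whether $k$ is marked in it, and let $i$ be the number of other defective classes marked in it.

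Let $F$ be the probability, given the lists and the defective columns, that a non-defective item of class $k$ lies in no good row of the slot. Then for every $\xi>0$, with probability $1-o(1)$ as $N\to\infty$,
$$F\le e^{-N(\Lambda(s,i)-\xi)}.$$
\end{lemma}
\begin{proof}
Let $v_t\in\{0,1,2\}$ be the number of positive tests in the $t$th pair of the slot. The defective items have distinct classes, so their words in this slot are independent. By Lemma~\ref{types}(b), the type of $v$ converges in probability to the law of the number of ones in $B(\pi,\eta_{s+i})$.

An expansion of a pattern $u$ avoids all the good rows with probability
$$Z(u)={\bf 1}[u_t\le v_t\mbox{ for all }t]\cdot2^{-|\{t\,:\,u_t=v_t=1\}|}.$$
So only joint types $T$ of $(u,v)$ supported on $u_t\le v_t$ contribute, and for them $Z(u)=2^{-NT_{11}}$. There are at most $(N+1)^9$ joint types.

Suppose that $s=1$. Then $F$ is the mean of $Z(u)$ over correlated patterns. By Lemma~\ref{types}(a),
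$$F\le(N+1)^{12}\max_Te^{-N\Psi(T)}.$$
Every limit point of the contributing types is an $(i+1)$-table. The claim follows from Lemma~\ref{tab}(a), compactness and the continuity of $\Psi$.

Suppose that $s=0$. Then $F=\ell^{-1}\sum_uZ(u)$, where $u$ runs over the list of class $k$. Let $u^*$ be the entry picked by the defective item of this class. By Lemma~\ref{types}(b), the joint type of $(u^*,v)$ converges in probability to the table $T^*$ above, with $j=i$. So $u^*$ contributes at most
$$e^{-rN}2^{-N(\tau^*-o(1))}=e^{-N(2C+g-o(1))}$$
to $F$, and $2C+g\ge\Lambda(0,i)$.

The other entries of the list are independent of $v$. Let $n_T$ be the number of them that have joint type $T$ with $v$. By Lemma~\ref{types}(a), Markov's inequality and a union bound, with probability at least $1-1/(N+1)$,
$$n_T\le\ell(N+1)^{13}e^{-N\MI(T)}\mbox{\ \ \ for all }T.$$
As $n_T$ is an integer, it can be nonzero only if $\MI(T)\le r+o(1)$. These entries therefore contribute at most $(N+1)^{22}\max_Te^{-N\Psi(T)}$, where the maximum is over contributing types with $\MI(T)\le r+o(1)$. Every limit point of such types is a plain $i$-table with $\MI(T)\le r$. The claim follows from Lemma~\ref{tab}(a) if $i=0$, and from Lemma~\ref{tab}(b) if $i$ is admissible. In the remaining case we use $F\le1$.\qed
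\end{proof}

\begin{lemma}\label{UP}
Let $s\sim{\rm Bernoulli}(1/L)$ and $i\sim{\rm Bin}(d-1,1/L)$ be independent, and let $R=\E[\Lambda(s,i)]$. If $R>0$, then $c^D_\PLD(d)\le2/R$.
\end{lemma}
\begin{proof}
First let $|I|=d$. Two defective items share a class with probability at most $d^2/(2K)\le\delta/4$. Condition on distinct classes. The class rows eliminate every item whose class contains no defective.

Let $k$ be the class of a defective. In a uniformly random slot, the $d$ defective classes are marked independently, each with probability $1/L$. Hence the exponents $\Lambda(s,i)$ of class $k$ sum to $L^KR$ over the slots. The number of slots is a constant, so with probability $1-o(1)$ the bound of Lemma~\ref{slot} holds for all slots and all $d$ classes.

Given the lists and its class, an item makes independent choices in different slots. The expected number of survivors is therefore at most
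$$ne^{-NL^K(R-\xi)}=ne^{-(m-K)(R-\xi)/2}.$$
For any $c>2/R$ and small enough $\xi$, this is $o(1)$ when $m\ge c\ln n$. So the failure probability is at most $\delta/4+o(1)$.

If $|I|<d$, write $I=I_1\cap I_2$ with $|I_1|=|I_2|=d$. A matrix that is disjunct for both $I_1$ and $I_2$ is disjunct for $I$. The failure probability is then at most $\delta/2+o(1)$.\qed
\end{proof}

The number $R$ depends on neither $K$ nor $\delta$. Since $c^D_\RsSD(d)=1/C=\Theta(d)$, the next lemma completes the proof of Theorem~\ref{thP}.

\begin{lemma}\label{par}
For every $d\ge2$ there are $\epsilon$, $g$ and $L$ with $R>2C$. As $d\to\infty$, they can be chosen so that $R-2C=\Omega(d^{-3})$.
\end{lemma}
\begin{proof}
We first locate $\alpha$. Write $1-\alpha=e^{-a}$. The derivative of $e^yh(e^{-y})$ is
$$\chi(y)=-e^y\ln(1-e^{-y})=\sum_{k\ge1}\frac{e^{-(k-1)y}}k,$$
which is positive and decreasing. Formula (\ref{C}) holds for every $\alpha$, and it gives
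$$C_d(1-e^{-a})=ae^{-ad}\int_0^1\chi(a(d-t))\,dt.$$
Both factors are strictly decreasing for $a\ge1/d$. So the maximizer has $ad\le1$.

The function $(1-e^{-y})^2/y$ is strictly increasing on $(0,1]$, because $e^y-1<2y$ there. Comparing its values at $a(d-1)$ and $ad$ gives
\begin{equation}\label{key}
\frac{d-1}{(1-\pi')^2}>\frac d{(1-\pi)^2}.
\end{equation}

The four probabilities of $B(z,\eta)$ differ from those of $B(z,0)$ by $\pm z^2\eta$. By Taylor expansion,
$$\Delta(z,\eta)=(z\eta)^2\psi(z,\eta),\qquad\psi(z,0)=\frac1{2(1-z)^2},$$
where $\psi$ is analytic near each point $(z,0)$ with $0<z<1$. Since $(1-\alpha)\pi'=\pi$,
\begin{equation}\label{Gam}
\Gamma(\eta)=(\pi\eta)^2\big(\psi(\pi',\eta)-\psi(\pi,\eta)\big).
\end{equation}
It follows that
$$(d-1)\Gamma(\epsilon)-\Delta(\pi,\epsilon)=\frac{\pi^2\epsilon^2}2\left(\frac{d-1}{(1-\pi')^2}-\frac d{(1-\pi)^2}\right)+O_d(\epsilon^3).$$
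By (\ref{key}), we can fix $\epsilon\le\alpha$ so small that this is positive and $\epsilon\,\omega(\omega+2)\le1$. Take $g=\Gamma(\epsilon)$, which is then positive. Now $j=1$ is admissible, and
$$R=2C+\frac{(d-1)g-\Delta(\pi,\epsilon)}L+O_d(L^{-2}).$$
Thus $R>2C$ when $L$ is large.

For the second claim let $d\to\infty$. By~\cite[Theorem~2, Claim~2]{DVPS}, the maximizer is $\alpha=(1+o(1))(\ln2)/d$. Hence $\pi,\pi'\to1/2$, $\omega\to1$ and $\pi'-\pi=(1+o(1))\alpha/2$. Take $\epsilon=\alpha$, $g=0.99\alpha^3$ and $L=20d$.

We have $\partial_z\psi(1/2,0)=8$. So, by (\ref{Gam}) and the mean value theorem, uniformly for $1\le j\le\ln d$,
$$\eta_j\sim j\alpha,\qquad\Gamma(\eta_j)\sim j^2\alpha^3,\qquad\Delta(\pi,\eta_j)\sim\frac{j^2\alpha^2}2.$$
All these $j$ are admissible. The event $i\ge\lfloor\ln d\rfloor$ has probability at most $1/\lfloor\ln d\rfloor!=o(d^{-3})$, and $\Lambda$ is bounded. Also $\Pr[i\ge1]\to1-e^{-1/20}$ and $\E[(i+1)^2]\to1.1525$. Therefore, for large $d$,
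$$R-2C\ge\alpha^3\left(0.99(1-e^{-1/20})-\frac{1.1525}{40\ln2}-o(1)\right)\ge0.006\,\alpha^3.\qed$$
\end{proof}

\section{The BTDb Model}\label{sB}
Let $b\ge2$ and $d\ge b$, and put $\lambda=\ln2/\ln\frac b{b-1}$, so that $\lambda<d$. There are $N$ laboratories with $b$ tests each. The fixed part consists of subsets $A_1,\ldots,A_n$ of $[N]$, of size $w=\lfloor\lambda N/d\rfloor$, that satisfy the conclusion of Lemma~\ref{samp}. Laboratory $t$ puts each item $j$ with $t\in A_j$ into one of its $b$ tests, uniformly and independently. We add $\lceil\sqrt{\ln n}\rceil$ RID tests, each of which contains each item with probability $1/(d+1)$.

\begin{theorem}\label{thB} For $d\ge b\ge2$,
$$c^D_\BTD(d)\le\frac{bd}{\ln^22}\ln\frac b{b-1}=\left(1+O\left(\frac1b\right)\right)\frac d{\ln^22}.$$
\end{theorem}
\begin{proof}
Let $\xi>0$ and $N=\lceil(1+\xi)d\ln n/(\lambda\ln2)\rceil$. Fix any $I$ of size at most $d$. Let $k_t$ be the number of defective items assigned to laboratory $t$, and let $y_t$ be the fraction of its tests that are positive. The $y_t$ are independent, and $\sum_tk_t\le\lambda N$. By convexity, their average $\bar y$ satisfies
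$$\E[\bar y]=1-\frac1N\sum_{t}\left(1-\frac1b\right)^{k_t}\le1-\left(1-\frac1b\right)^\lambda=\frac12.$$
So $\bar y\le1/2+N^{-1/3}$ with probability $1-o(1)$.

Condition on such a vector $y$. An item $j\notin I$ survives the tests of the $N$ laboratories with probability $\prod_{t\in A_j}y_t$. By Lemma~\ref{samp}, the expected number of such items is at most
$$2n\left(\frac12+N^{-1/3}\right)^w+N(1+\ln(b+1))=O(\ln n).$$
Each RID test eliminates a given non-defective item with probability at least $1/(e(d+1))$. The expected number of survivors is therefore at most
$$O(\ln n)\,e^{-\sqrt{\ln n}/(e(d+1))}=o(1).$$
The total number of tests is $bN+o(\ln n)$, and $\xi$ is arbitrary.\qed
\end{proof}

\appendix
\section{Preliminaries}
The first lemma is a weighted form of the usual probabilistic construction of list-disjunct matrices and extractors; compare~\cite{Ch13,DGV}.

\begin{lemma}\label{samp}
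Let $b\ge1$ be an integer, and let $A_1,\ldots,A_n$ be independent uniform $w$-subsets of $[N]$. With probability at least $1-e^{-N}$, every $y\in\{0,1/b,\ldots,1\}^N$ satisfies
$$\sum_{j=1}^n\prod_{t\in A_j}y_t\le2n\bar y^{\,w}+N(1+\ln(b+1)),\qquad\mbox{where }\bar y=\frac1N\sum_ty_t.$$
\end{lemma}
\begin{proof}
Fix $y$ and let $Z_j=\prod_{t\in A_j}y_t\in[0,1]$. Maclaurin's inequality gives $\E[Z_j]\le\bar y^{\,w}$. Since $e^z\le1+2z$ on $[0,1]$, we have $\E[\exp(\sum_jZ_j)]\le\exp(2n\bar y^{\,w})$. By Markov's inequality, the bound fails for this $y$ with probability at most $e^{-N}(b+1)^{-N}$. There are $(b+1)^N$ vectors $y$.\qed
\end{proof}

\begin{lemma}\label{types}
\begin{enumerate}
\item[(a)] Fix $v\in\{0,1,2\}^N$, and let $u$ be uniform among the sequences in $\{0,1,2\}^N$ of a given type. Then $(u,v)$ has joint type $T$ with probability at most $(N+1)^3e^{-N\MI(T)}$.
\item[(b)] Let $x^1,\ldots,x^d$ be independent random sequences of length $N$ over a fixed finite alphabet, each with a permutation-invariant law. Suppose that the type of $x^i$ converges in probability to $Q_i$ for each $i$. Then their joint type converges in probability to $Q_1\times\cdots\times Q_d$.
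\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $(U,V)\sim T$. By the standard estimates for types~\cite[Chapter~2]{CK}, at most $e^{NH(U|V)}$ sequences have joint type $T$ with $v$, and at least $(N+1)^{-3}e^{NH(U)}$ sequences have the type of $u$.

(b) By permutation invariance, $\Pr[x^i_t=a]\to Q_i(a)$ and $\Pr[x^i_t=x^i_{t'}=a]\to Q_i(a)^2$ for $t\ne t'$. By independence, the frequency of each tuple $(a_1,\ldots,a_d)$ has mean tending to $\prod_iQ_i(a_i)$ and variance tending to $0$.\qed
\end{proof}

\end{document}
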